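# Learning Curves for Online Inverse Reinforcement Learning on Randomly Occluded Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) under occlusion asks for an expert's rewards when some states can never be seen. Existing guarantees for online IRL concern the likelihood of the visible data. They do not say how fast the value lost by the learned policy falls at a given degree of observability. We address this question for maximum entropy experts on large periodic grid worlds. Rewards are arbitrary and bounded by $B\ge3$, the start distribution is unknown and within a constant factor of uniform, and each cell is visible independently with probability $p$.

With $m$ trajectories per state, the minimax entropy-regularized loss per state in three or more dimensions is $\Theta(1/m)$ for every fixed $p>0$, as under full observability. In the plane it lies between two powers of $1/m$ whose exponents are both within universal constant factors of $\min\{1,B^{-1}\log\frac1{1-p}\}$. An incremental method attains the upper bounds with near-linear work per session and no local search. The planar lower bound comes from preferences that can be concealed in a diagonal strip three cells wide.

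## 1 Introduction

Inverse reinforcement learning (IRL) [16] infers what an agent values from what it does. A robot that watches a patroller usually sees only part of the map, and must infer the patroller's preferences elsewhere from where and when it reappears. Bogert and Doshi [5] studied this as IRL under *occlusion*, and Bogert et al. [6] approached it with expectation-maximization (EM).

Arora, Doshi and Banerjee [2, 3] brought the problem online with their incremental framework, I2RL. The experiments in [2] plot the *inverse learning error* (ILE), the value lost by following the learned policy, against the amount of data at 30% and 70% observability. The analysis there bounds a different quantity, the likelihood of the observed data. Two rewards may explain these data equally well and yet prescribe opposite behavior out of sight. This leaves a basic question unanswered. Does occlusion cost a constant factor in data, slow the rate of learning, or stop learning altogether?

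We answer this question for maximum entropy experts with arbitrary bounded rewards on periodic grids whose cells are hidden independently. The answer depends on the dimension (Theorem 2).

- In three or more dimensions, hiding any fixed fraction of the cells, even 99%, costs only a constant factor.
- In the plane, the error falls polynomially at every positive degree of observability, but no method retains the fully observed rate when observability is low. For small $p$, the best exponent is proportional to $p$ divided by the reward bound, up to universal constants.

The upper bounds come from a single incremental method that keeps only counts. It also has a state-by-state guarantee for every occlusion pattern on every undirected graph of moves (Theorem 1).

The closest earlier result is due to Burgarth [8]. He showed that a Markov chain with two-way transitions is determined by exact knowledge of its dynamics on a *zero forcing set* [1, 9]. Our method is a stabilized, finite-sample version of his recursion. Kenter and Lin [13] relate forcing time to error amplification in linear systems. Curtis et al. [11] study random forcing sets and leave their threshold on grids open. Fast rates for fully observed IRL appear in [17]. To our knowledge, no earlier work gives minimax rates for the ILE as a function of observability.

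## 2 Background on IRL

We call an MDP *two-way* if its states $S$ are the vertices of a connected simple graph and an action at $s$ moves the agent to a chosen neighbor $s'\in N(s)$. Let $\Delta\ge2$ bound the degrees. The expert's reward satisfies $|R_E(s,s')|\le B$ and is otherwise arbitrary, so our upper bounds cover every choice of features. The discount factor is $\gamma\in[1/2,1)$. The learner knows the graph, $B$ and $\gamma$.

### 2.1 Maximum Entropy IRL

A policy is a stochastic matrix $\pi$ supported on the edges. Its entropy-regularized value is

$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(R_E(s_t,s_{t+1})-\log\pi(s_t,s_{t+1})\big)\,\Big|\,s_0=s\Big].$$

The maximum causal entropy expert [20] maximizes this value. Its value and policy satisfy

$$V^*(s)=\log\sum_{s'\in N(s)}e^{R_E(s,s')+\gamma V^*(s')},\qquad \log\pi_E(s,s')=R_E(s,s')+\gamma V^*(s')-V^*(s).\tag{1}$$

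Thus $\log\pi_E$ equals $R_E$ up to potential shaping [15], an ambiguity that remains even under full observability [10]. Conversely, every positive policy $\pi$ is optimal for the reward $\log\pi$.

Equation (1) gives $V^*\le(B+\log\Delta)/(1-\gamma)$. Since moves can be reversed, it also gives $V^*(s')\ge-B+\gamma V^*(s)$ for neighbors $s,s'$. Hence $\log\pi_E(s,s')\ge-2B-(1-\gamma^2)V^*(s)$, and

$$\pi_E(s,s')\ge\eta:=e^{-4B}/\Delta^2.\tag{2}$$

We use the ILE of [2], evaluated with the regularized values for which our expert is optimal. Substituting (1) into $V^{\hat\pi}$ and telescoping gives

$$\mathrm{ILE}(\hat\pi):=\|V^*-V^{\hat\pi}\|_1=\sum_{s,x}\sum_{t\ge0}\gamma^t\hat\pi^t(s,x)\,\mathrm{KL}_x,\qquad \mathrm{KL}_x:=\mathrm{KL}\big(\hat\pi(x,\cdot)\,\|\,\pi_E(x,\cdot)\big).$$

On a $d$-dimensional grid, at most $(2t+1)^d$ cells can reach $x$ in $t$ steps. Therefore

$$\sum_x\mathrm{KL}_x\le\mathrm{ILE}(\hat\pi)\le\Gamma\sum_x\mathrm{KL}_x,\qquad\Gamma:=\sum_{t\ge0}\gamma^t(2t+1)^d.\tag{3}$$

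### 2.2 IRL under Occlusion

A trajectory $s_0,\dots,s_T$ starts from an unknown distribution $\nu$ with $1/4\le|S|\nu(s)\le4$ and follows $\pi_E$. Its length is independent of the moves, with $\Pr(T\ge k)=\gamma^k$. We refer to a pair $(R_E,\nu)$ as an *expert*.

A fixed, known set $O\subseteq S$ is visible. The learner sees $T$. At each time $t$ with $s_t\in O$, it also sees the state and any action taken there. It receives $n$ independent trajectories, divided into sessions in any way. We write $m=n/|S|$ and assume $m\ge2$.

## 3 Incremental IRL by Forcing

We first define a measure of how deeply a state is occluded. We then give a method whose error at each state is controlled by this measure.

### 3.1 Framework

**Definition 1 (Forcing [1, 9]).** Let $F_0=O$. A state $v\in F_t$ *forces* $u$ if $u$ is its only neighbor outside $F_t$. The set $F_{t+1}$ consists of $F_t$ and all states so forced. Let $\tau(s)=\min\{t:s\in F_t\}$, which may be infinite.

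Enlarging $O$ can only enlarge each $F_t$.

**Definition 2 (Depth of occlusion).** The depth $\bar\tau(s)$ is the largest value of $\tau$ on $\{s\}\cup N(s)$.

Depth can be computed from the map before any data arrive. It can be much larger than the distance to a visible state. For example, a hidden diagonal in the plane is forced only from its two ends.

**Definition 3 (Learning curve).** Let $S=(\mathbb Z/L\mathbb Z)^d$ with nearest-neighbor moves, and put each cell in $O$ independently with probability $p$. The minimax learning curve is

$$\mathcal E(m)=\inf_{\hat\pi}\ \mathbb E_O\ \sup_{(R_E,\nu)}\ \mathbb E\big[\mathrm{ILE}(\hat\pi)/|S|\big].$$

The infimum includes batch methods with unlimited computation.

### 3.2 Method

As in I2RL, each session updates a statistic and then discards its trajectories. For $x,y\in O$, our statistic holds the number $n(x)$ of trajectories with $s_0=x$, and the number $n_k(x,y)$ of those that also have $T\ge k$ and $s_k=y$.

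The method fills a table $g_k(x,y)$ of estimates of the $k$-step transition probabilities $\pi_E^k(x,y)$. Entries with $x$ and $y$ more than $k$ steps apart are set to their true value, zero, and are not stored. Write $[\cdot]$ for clipping to $[0,1]$, and let $h=\lceil\log m\rceil$ and $K_t=2(h-t)+1$.

Initialize $g_k(x,y)=[n_k(x,y)/(\gamma^kn(x))]$ for $x,y\in O$ and $1\le k\le K_0$, with $0/0=0$. For $t=0,\dots,h-1$, perform the following two steps in order. In both, $u$ ranges over $F_{t+1}\setminus F_t$, $v$ is a fixed state that forces $u$, and sums run over $w\in N(v)\setminus\{u\}$.

**Row step.** For $y\in F_t$ and $1\le k\le K_t-1$, set

$$g_k(u,y)=\left[\frac{g_{k+1}(v,y)-\sum_wg_1(v,w)\,g_k(w,y)}{\max\{\eta,\ 1-\sum_wg_1(v,w)\}}\right].\tag{4}$$

**Column step.** For $x\in F_{t+1}$ and $1\le k\le K_t-2$, set

$$g_k(x,u)=\left[\frac{g_{k+1}(x,v)-\sum_wg_k(x,w)\,g_1(w,v)}{\max\{\eta,\ g_1(u,v)\}}\right].\tag{5}$$

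If $\bar\tau(s)\le h$, let $\hat\pi(s,\cdot)$ be the Euclidean projection of $g_1(s,\cdot)$ onto the distributions on $N(s)$ with all entries at least $\eta$. Otherwise let it be uniform. The session returns $\hat R=\log\hat\pi$, whose optimal policy is $\hat\pi$.

Each entry is computed once. On a grid of fixed dimension, a session therefore needs $O(|S|\log^{d+1}m)$ arithmetic operations beyond reading its own trajectories.

We now state the guarantees. All proofs are in the supplement that follows the references.

**Lemma 1 (Stability).** *Let $\bar\tau(s)=t\le h$. Suppose that every initial entry with $k\le2t+1$ and both states within distance $4t+1$ of $s$ has error at most $\varepsilon$. Then*

$$|g_1(s,s')-\pi_E(s,s')|\le(3\Delta/\eta)^{2t}\varepsilon\quad\text{for all }s'\in N(s).$$

Each unit of depth therefore costs at most a constant factor in data, whatever the size of the MDP.

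**Theorem 1 (Error under arbitrary occlusion).** *Let $\Lambda=(2\Delta e^B)^{16}$. For every two-way MDP, visible set, expert and state $s$, both $\mathbb E\,\mathrm{KL}_s$ and $\mathbb E\max_{s'\in N(s)}|\hat R(s,s')-\log\pi_E(s,s')|^2$ are at most*

$$\frac{32\Delta^3}{\eta^2}\,\min\Big\{1,\ \frac{\Lambda^{\bar\tau(s)}}m\Big\}.$$

## 4 Learning Curves on Grid Worlds

From now on, $d\ge2$, $B\ge3$, and each cell is visible independently with probability $p\in(0,1)$. Put

$$\lambda=\log\frac1{1-p}.$$

By Theorem 1, the rate depends on whether deep cells are rare enough to offset their exponential cost.

**Lemma 2 (Depth of random occlusion).** *On $\mathbb Z^d$ there are $C,c>0$, depending only on $d$ and $p$, such that for all $t\ge1$,*

$$\Pr(\tau(0)>t)\le\begin{cases}C\,e^{-\lambda t/2500},&d=2,\\ C\,e^{-c\,t\log t},&d\ge3.\end{cases}$$

In the plane, hidden diagonals prevent a faster than exponential tail. One might hope that a better method could see through them, since all their cells are close to visible ones. The next lemma rules this out.

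**Lemma 3 (Indistinguishable experts).** *Let $d=2$, $\rho=3e^{-B}$, $\ell\ge1$ and $L\ge2\ell+5$. There are $J=\lfloor L/(2\ell+5)\rfloor^2$ disjoint diagonal strips of $6\ell+5$ cells each, and a family of experts indexed by $\{0,1\}^J$, with the following properties. If two indices differ only in bit $j$, then:*

1. *the two policies differ by at least $1/2$ in total variation at the center of strip $j$;*
2. *whenever strip $j$ is hidden, the two laws of the $n$ observed trajectories differ by at most $16\,\Gamma m\rho^{2\ell-1}$ in total variation.*

Together with Theorem 1, these lemmas give our main result.

**Theorem 2 (Learning curves).** *There are $c,C,m_0>0$, depending only on $d,p,B,\gamma$, such that the following hold for all $m\ge m_0$ and $L\ge10\log m$.*

*(a) If $d\ge3$, then*
$$\frac cm\le\mathcal E(m)\le\frac Cm.$$

*(b) If $d=2$, then*
$$c\,m^{-\min\{1,\ 5\lambda/B\}}\le\mathcal E(m)\le C\,m^{-\min\{1,\ 10^{-5}\lambda/B\}}.$$

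*The method of Section 3.2 attains the upper bounds. The lower bounds hold even if the expert is chosen before $O$ is drawn. The bound $c/m$ also holds under full observability.*

In the plane, the rate $1/m$ is therefore attainable when $p$ is close enough to one, and unattainable when $1-p>e^{-B/5}$. For example, let $B=10$. No method has a worst-case error that falls faster than $m^{-0.61}$ at 70% observability, or faster than $m^{-0.18}$ at 30%.

The same contrast appears if we require accuracy at all states at once.

**Corollary 1 (Recovering the whole reward).** *Fix $d,p,B,\gamma$ and let $L\to\infty$. With probability $1-o(1)$, the method achieves $\|\hat R-\log\pi_E\|_\infty=o(1)$ from $|S|^{1+o(1)}$ trajectories if $d\ge3$, and from $|S|^{1+O(B/\lambda)}$ trajectories if $d=2$.*

*If $d=2$ and $n\le|S|^{1+B/(10\lambda)}$, then for every method there is an expert for which, with probability at least $1/4-o(1)$, the learned policy errs by at least $1/4$ in total variation at some state.*

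Shaping preserves differences in value between policies. So a uniform reward error of $\varepsilon$ also means that planning with $\hat R$ in the unregularized MDP loses at most $2\varepsilon/(1-\gamma)$ at each state.

## 5 Concluding Remarks

On randomly occluded grids, an incremental learner can recover a maximum entropy expert's preferences at any positive degree of observability. In three or more dimensions it does so at the fully observed rate. In the plane, rare hidden diagonals slow every learner when observability is low.

We determine the planar exponent only up to universal factors, and the constants in our upper bounds are very large for small $p$. Theorem 2 assumes independent occlusion, whereas the shadows cast around a single vantage point are covered only by Theorem 1. The planar lower bound uses an unknown start distribution and a rich reward class. Whether it survives a known uniform start remains open, as does the exact exponent.

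# Supplement: Proofs

## A Stability of the Method

**Proof of Lemma 1.** Write $P=\pi_E$. Since the MDP is two-way,

$$P^{k+1}(v,y)=\sum_{w\in N(v)}P(v,w)P^k(w,y),\qquad P^{k+1}(x,v)=\sum_{w\in N(v)}P^k(x,w)P(w,v).$$

Solving for the term $w=u$ shows that the true probabilities satisfy (4) and (5). The true denominators are $P(v,u)$ and $P(u,v)$, both at least $\eta$ by (2).

The row step reads only entries in $F_t\times F_t$, and the column step reads only entries in $F_{t+1}\times F_t$. By induction, after $t$ rounds the table covers $F_t\times F_t$ for $k\le K_t$.

Suppose the inputs to one step have error at most $\varepsilon'$. They all lie in $[0,1]$, so the numerator has error at most $2\Delta\varepsilon'$ and the denominator at most $\Delta\varepsilon'$. If the true quotient is $a/b\in[0,1]$, then

$$\Big|\frac{\hat a}{\hat b}-\frac ab\Big|\le\frac{|\hat a-a|+(a/b)|\hat b-b|}{\hat b}\le\frac{3\Delta}\eta\,\varepsilon'.$$

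Clipping does not increase this error.

Trace the computation of $g_1(s,s')$ backward through at most $2t$ steps. Each step raises the lag by at most one and the largest distance from $s$ by at most two. So only the initial entries named in the lemma are used. ∎

**Proof of Theorem 1.** Given $n(x)\ge1$, the count $n_k(x,y)$ is binomial with success probability $\gamma^kP^k(x,y)$. The mean squared errors of the initial entries $g_k(x,y)$, summed over $y$, are therefore at most $\gamma^{-k}/n(x)$. If $n(x)=0$, the sum is at most one. In both cases it is at most $2\cdot2^k/(n(x)+1)$. Moreover,

$$\mathbb E\frac1{n(x)+1}\le\frac1{n\nu(x)}\le\frac4m.$$

Let $t=\bar\tau(s)\le h$, and let $\varepsilon$ be the largest error among the initial entries in Lemma 1. Summing over $k\le2t+1$ and over at most $\Delta^{4t+2}$ states $x$ gives

$$\mathbb E\,\varepsilon^2\le32\Delta^2(4\Delta^4)^t/m.$$

The projection does not increase the Euclidean distance to $P(s,\cdot)$, and $4\Delta^4(3\Delta/\eta)^4\le\Lambda$. The squared distance between two distributions is at most two. Lemma 1 now yields

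$$\mathbb E\|\hat\pi(s,\cdot)-P(s,\cdot)\|_2^2\le32\Delta^3\min\{1,\Lambda^{\bar\tau(s)}/m\}.$$

If $\bar\tau(s)>h$, then $\Lambda^{\bar\tau(s)}\ge m$ and this inequality is trivial.

Both distributions have entries at least $\eta$. Their KL divergence and the squared differences of their logarithms are thus at most $\eta^{-2}$ times their squared distance. ∎

## B Proof of Lemma 2

Forcing is a monotone cellular automaton. That a positive density eventually forces all of $\mathbb Z^2$ also follows from the general theory in [7], but we need bounds on the time. Step 1 adapts Schonmann's induction on dimension [18], and Step 2 uses a recursion over scales of the kind found in [4]. The chains in Step 3 are the combinatorial form of the cone property of Li and Zhang [14]. Step 4 is an elementary analogue of their stronger bounds on the supports of eigenfunctions in $\mathbb Z^3$.

Write $q=1-p=e^{-\lambda}$. Let $|x|$ be the $\ell_1$ norm and $D_r(z)$ the $\ell_1$ ball of radius $r$ about $z$. Call this ball *filled* if $O\cap D_r(z)$ alone eventually forces all of it. Each cell on its boundary has at least two neighbors outside. So this process stays inside the ball and ends within $|D_r(z)|$ rounds. Call $z$ a *seed* if $D_r(z)$ is filled for every $r\ge0$.

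### Step 1: Seeds have positive probability

Consider a game on the simplex $\Sigma_r^k=\{x\in\mathbb Z_{\ge0}^k:\sum_ix_i=r\}$. Mark each point independently with probability $p$. Whenever $v\in\Sigma^k_{r-1}$ and all but one of $v+e_1,\dots,v+e_k$ are marked, mark the remaining one. Let $f_k(r)<1$ be the probability that some point is never marked.

We claim that $f_k(r)$ decays faster than every power of $r$. This holds for $k=1$, since $f_1(r)=0$ for $r\ge1$.

Let $k\ge2$. The simplex $\Sigma^k_{j+1}$ is the disjoint union of $e_i+\Sigma^k_j$ and the face $\{x_i=0\}$, which is a copy of $\Sigma^{k-1}_{j+1}$. Once the first part is marked, the rules with $v_i=0$ play the $(k-1)$-game on that face. By independence and the induction hypothesis,

$$1-f_k(r)\ge a:=\prod_{j\ge0}(1-f_{k-1}(j))>0\quad\text{for all }r.$$

Put $r'=\lfloor\sqrt r\rfloor$. The simplex $\Sigma_r^k$ contains at least $r'-1$ disjoint translates $z+\Sigma^k_{r'}$, obtained by spacing $z_1$ by $r'+1$. Suppose the game succeeds on one of them. Enlarge it repeatedly from $z+\Sigma_j^k$ to $(z-e_i)+\Sigma^k_{j+1}$, choosing $i$ with $z_i>0$.

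This marks all of $\Sigma_r^k$ unless the $(k-1)$-game fails on a face of some subsimplex $z+\Sigma_j^k$ with $j\ge r'$. There are at most $k(r+1)^k$ such faces. Hence

$$f_k(r)\le(1-a)^{r'-1}+k(r+1)^k\sup_{j\ge r'}f_{k-1}(j),$$

which proves the claim.

Now partition $\mathbb Z^d\setminus\{0\}$ by norm $r$ and sign pattern $\sigma\in\{-1,0,1\}^d$. If $\sigma$ has $k=k(\sigma)$ nonzero entries, the corresponding part is a copy of $\Sigma^k_{r-k}$. Process the parts by increasing $r$, and for each $r$ by decreasing $k$.

Consider a cell $v$ of norm $r-1$ and pattern $\sigma$. Its neighbors are the $k$ cells $v+\sigma_ie_i$ with $\sigma_i\ne0$, together with cells processed earlier. So once the earlier cells are forced, forcing plays the $k$-game on the current part, within $D_r(0)$. The parts are disjoint, and thus

$$\Pr(0\text{ is a seed})\ge p\prod_{\sigma\ne0}\prod_{j\ge0}\big(1-f_{k(\sigma)}(j)\big)>0.$$

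### Step 2: Large blocks are rarely bad

Partition $\mathbb Z^d$ into blocks $bj+[0,b)^d$, where $j\in\mathbb Z^d$ and $b\ge2$. A block is *good* if it contains a cell $z$ with $D_{db}(z)$ filled. Every good block is forced by time $t_b=|D_{db}(0)|$.

Blocks whose indices are congruent modulo $2d+1$ depend on disjoint sets of cells, so they are good independently. Let $\delta(b)$ be the probability that a block is bad. By Step 1 and ergodicity, seeds exist almost surely. Hence $\delta(b)\to0$.

In the plane we need a rate. A block of side $50b$ contains 100 independent blocks of side $b$. Suppose one is good, with $D_{2b}(z)$ filled. The ball grows by one layer whenever each of the four sides of the next layer, excluding corners, contains a visible cell. Indeed, one marked point wins the 2-game, and the corners are then forced.

So $D_{100b}(z)$ is filled unless some diagonal run of $2b$ cells in a fixed square of side $250b$ is entirely hidden. This gives

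$$\delta(50b)\le\delta(b)^{100}+2(250b)^2q^{2b}.$$

Choose $b_0$ such that $\delta(b_0)\le1/2$ and $4(250b)^2q^b\le1$ for all $b\ge b_0$. For $b_i=50^ib_0$, induction gives

$$\delta(b_{i+1})\le\max\{\delta(b_i)^{99},\,q^{b_i}\}\le1/2.$$

The positive numbers $y_i=-b_i^{-1}\log\delta(b_i)$ therefore satisfy $y_{i+1}\ge\min\{1.98\,y_i,\ \lambda/50\}$. Consequently, for $d=2$,

$$\delta(b_i)\le e^{-\lambda b_i/50}\quad\text{for all large }i.\tag{6}$$

In any dimension, call two blocks adjacent if their indices differ by at most one in each coordinate. Let $M$ be the size of the cluster of bad blocks containing the origin, with $M=0$ if the origin's block is good.

A graph of maximum degree $D$ has at most $(eD)^k$ connected $k$-sets containing a given vertex. Any $k$ blocks include at least $k/(2d+1)^d$ independent ones. Therefore

$$\Pr(M\ge k)\le\beta^k,\qquad\beta=3^{d+1}\delta(b)^{1/(2d+1)^d}.\tag{7}$$

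### Step 3: Chains, and the planar bound

Let $H_t=\mathbb Z^d\setminus F_t$, and let $e$ be a signed coordinate vector. If $x\in H_{t+1}$, then $x+e$ did not force $x$. So $H_t$ contains $x+e$ or one of its neighbors other than $x$.

The step from $x$ to that cell has length at most two. It advances by one or two in direction $e$, and moves by at most one in the other coordinates combined. Call a sequence of such steps an *$e$-chain*. Iterating, every $x\in H_{t+j}$ starts an $e$-chain of $j$ steps inside $H_t$.

The set $H_{t_b}$ lies in bad blocks, and cells at distance at most two lie in equal or adjacent blocks. If $\tau(0)>t_b+t$, an $e_1$-chain therefore shows that $M\ge t/b$.

For $d=2$, use (6) to choose $b$ with $\beta\le27e^{-\lambda b/1250}\le e^{-\lambda b/2500}$. Then (7) gives

$$\Pr(\tau(0)>t_b+t)\le e^{-\lambda t/2500}.$$

### Step 4: Chains must branch when $d\ge3$

Fix $b$ with $\beta\le1/2$, and suppose $\tau(0)>t_b+2t$. Take an $e_1$-chain $\mathcal C$ of $t$ steps from the origin inside $H_{t_b+t}$.

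Let $x^\perp$ denote $x$ without its first coordinate. Cells $x,y\in\mathcal C$ satisfy $|x^\perp-y^\perp|\le|x_1-y_1|$. So arbitrary cells satisfy

$$|x^\perp-y^\perp|\le|x_1-y_1|+\operatorname{dist}(x,\mathcal C)+\operatorname{dist}(y,\mathcal C).\tag{8}$$

Fix $x\in\mathcal C$ and a power of two $r$ with $32\le r\le t$. For each $e\in\{e_2,-e_2,e_3\}$, follow an $e$-chain from $x$ inside $H_{t_b}$ until it has advanced by at least $r$. This takes at most $r$ steps. Its displacement $w$ has $\langle w,e\rangle\ge r$, and its other coordinates have total absolute value at most $r$.

We claim that one of the three chains ends farther than $r/8$ from $\mathcal C$. Suppose not. Applying (8) to $x$ and $x+w$ gives $7r/8\le|w_1|\le r$. The coordinates of $w$ orthogonal to both $e_1$ and $e$ then total at most $r/8$ in absolute value.

Two of the displacements, $w$ for direction $e$ and $w'$ for another direction, have first coordinates of the same sign. Hence $|w_1-w_1'|\le r/8$, and (8) gives $|(w-w')^\perp|\le3r/8$. But $\langle w-w',e\rangle\ge7r/8$, a contradiction.

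Distance to $\mathcal C$ changes by at most two per step. So this chain contains at least $r/32$ cells whose distance to $\mathcal C$ lies in $(r/16,r/8]$. Their first coordinates are within $r$ of $x_1$. Letting $x$ range over every $3r$-th cell of $\mathcal C$, starting at the origin, gives at least $t/96$ distinct cells at such distances.

Different values of $r$ give disjoint ranges of distances. We have thus found at least $(t/96)(\log_2t-5)$ cells, all joined to the origin inside $H_{t_b}$ by steps of length at most two. Hence

$$M\ge\frac{t(\log_2t-5)}{96\,b^d},$$

and (7) completes the proof. ∎

## C Proof of Lemma 3

A birth-and-death chain can have a one-parameter family of factorizations into two stochastic bidiagonal matrices [12]. We place two such factorizations along a diagonal of the grid, so that they have the same product away from its ends.

Note that $\rho<1/6$. For $j\in\mathbb Z$ define

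$$z_j=\frac{1+\rho^{j+1}}{(1+\rho)(1+\rho^j)},\qquad\kappa=\frac\rho{(1+\rho)^2}.$$

The sequence increases from $\rho/(1+\rho)$ to $1/(1+\rho)$, with $z_0=1/2$ and $z_{-j}=1-z_j$. Direct calculation gives

$$z_j(1-z_{j+1})=\kappa,\qquad z_1-z_{-1}=\Big(\frac{1-\rho}{1+\rho}\Big)^2\ge\frac12,\qquad0\le\frac1{1+\rho}-z_j\le\rho^j\ \ (j\ge0).\tag{9}$$

**Policies.** Take $J$ disjoint squares of side $2\ell+5$. In coordinates centered on one square, let

$$x_k=(k,k),\qquad a_k=(k+1,k),\qquad b_k=(k,k+1).$$

Its strip consists of the *spine* $\{x_k:|k|\le\ell\}$ and the *side cells* $a_k,b_k$ for $-\ell-1\le k\le\ell$. All neighbors of spine cells are side cells. If the square's bit is $\sigma$, put

$$u_k=z_{2k+2\sigma},\qquad v_k=1-z_{2k+2\sigma-1}.$$

The policy $\pi$ moves as follows.

- From $a_k$ or $b_k$, it goes to $x_{k+1}$ with probability $u_k/2$, to $x_k$ with probability $(1-u_k)/2$, and to each other neighbor with probability $1/4$.
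- From a spine cell $x_k$, it goes to each of $a_k,b_k$ with probability $v_k/2$, and to each of $a_{k-1},b_{k-1}$ with probability $(1-v_k)/2$.
- Outside the strips it moves uniformly.

All these probabilities lie in $[\rho/3,1/2]=[e^{-B},1/2]$. So the reward $\log\pi$ is bounded by $B$. Flipping $\sigma$ changes $v_0$ by $z_1-z_{-1}\ge1/2$, which proves part 1.

**Start distributions.** Let $\nu_0$ be uniform on the cells outside all spines. There it lies between $1/|S|$ and $2/|S|$. Set $\nu=(\nu_0+\nu_0\pi)/2$. Then $|S|\nu\le3$ everywhere and $|S|\nu\ge1/2$ off the spines. On a spine,

$$|S|\nu(x_k)\ge(u_{k-1}+1-u_k)/2\ge1/4,$$

because either $u_{k-1}\ge1/2$ or $u_k\le1/2$. So $(\log\pi,\nu)$ is a valid expert.

**Coupling.** Generate a trajectory from a walk $(X_t)$ started at $\nu_0$, an independent fair bit $\xi$ and an independent length $T$, by setting $s_t=X_{t+\xi}$ for $t\le T$.

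Fix a hidden strip, and replace every cell of its spine by a single symbol $*$ in the walk. No visible cell is adjacent to this spine. So the learner's observation, including actions, is a function of $\xi$, $T$ and the masked walk up to time $T+1$.

Spine cells are not adjacent to each other. The masked walk therefore consists of Markov *jumps* $x\to y$ or $x\to*\to y$ between unmasked cells. Its initial law does not depend on the strip's bit $\sigma$, and only jumps from the strip's side cells can depend on it.

Consider a side cell with $-\ell\le k<\ell$. It enters the spine with probability $1/2$. Given that it does, it emerges at index $k+1$, $k-1$ or $k$ with probabilities

$$u_kv_{k+1}=\kappa,\qquad(1-u_k)(1-v_k)=\kappa,\qquad1-2\kappa,$$

by (9). It emerges on either side with equal probability. This law does not depend on $\sigma$.

Only the four side cells with $k\in\{-\ell-1,\ell\}$ remain. Their jumps involve $u_\ell,v_\ell$ or $u_{-\ell-1},v_{-\ell}$. By (9) and symmetry, flipping $\sigma$ changes each of these numbers by at most $\rho^{2\ell-1}$. It thus changes each jump law by at most $2\rho^{2\ell-1}$ in total variation.

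Couple the two masked walks jump by jump, with the same $X_0$, $\xi$ and $T$. The observations agree unless the coupling fails at a jump begun at some time $t\le T$. For every cell $x$ we have $\Pr(X_t=x)\le2(2t+1)^2/|S|$. So the failure probability is at most

$$\sum_{t\ge0}\gamma^t\cdot4\cdot\frac{2(2t+1)^2}{|S|}\cdot2\rho^{2\ell-1}=\frac{16\,\Gamma\rho^{2\ell-1}}{|S|}.$$

A union bound over the $n$ trajectories proves part 2. ∎

## D Proofs of Theorem 2 and Corollary 1

**Upper bounds.** The event $\{\bar\tau(s)\le t\}$ depends only on cells within distance $2t+1$ of $s$. It has the same probability on the torus as on $\mathbb Z^d$ when $L>4t+2$. Under the hypotheses of Theorem 2, this covers all $t\le h$. For larger depths, the minimum in Theorem 1 equals one.

Combine (3) with Theorem 1, and use $\min\{1,z\}\le z^\alpha$ for $0<\alpha\le1$. This gives

$$\mathcal E(m)\le C\,m^{-\alpha}\ \mathbb E_{\mathbb Z^d}\big[\Lambda^{\alpha\bar\tau(0)}\big].$$

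The tail of $\bar\tau(0)$ is at most $2d+1$ times that of $\tau(0)$. If $d\ge3$, Lemma 2 makes the expectation finite for $\alpha=1$.

If $d=2$, it is finite whenever $\alpha\log\Lambda<\lambda/2500$. Since $\log\Lambda=16(B+\log8)\le28B$, we may take $\alpha=\min\{1,10^{-5}\lambda/B\}$.

**A two-point bound.** For the lower bounds we use Assouad's method [19]. Suppose two experts' policies differ by at least $a$ in total variation at $s$, and their data laws differ by at most $1/2$.

By Pinsker's inequality, the values of $\mathrm{KL}_s$ of any estimate against the two experts sum to at least $a^2$. Integrating over the common part of the two data laws gives

$$\tfrac12\big(\mathbb E_0\,\mathrm{KL}_s+\mathbb E_1\,\mathrm{KL}_s\big)\ge a^2/4.\tag{10}$$

**The bound $c/m$.** Let $\nu$ be uniform, and give each cell an independent fair sign $\sigma_s$. Put $\varepsilon^2=1/(8\Gamma m)$. Give the moves $\pm e_1$ probabilities $(1\pm\sigma_s\varepsilon)/(2d)$, and all other moves probability $1/(2d)$. This policy is optimal for the reward $\log(2d\,\pi)$, which is bounded by one.

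Flipping $\sigma_s$ changes the policy at $s$ by $\varepsilon/d$ in total variation, and by at most $4\varepsilon^2$ in KL divergence. The $n$ trajectories visit $s$ at most $\Gamma m$ times in expectation. By the chain rule, even the fully observed data laws differ by at most $1/2$ in KL divergence, and hence by at most $1/2$ in total variation.

Averaging (10) over the other signs and using (3) gives $\mathcal E(m)\ge1/(32d^2\Gamma m)$.

**The planar lower bound.** Let $\ell$ be the least positive integer with $16\Gamma m\rho^{2\ell-1}\le1/2$. Then

$$\ell=\frac{\log m}{2(B-\log3)}+O(1),$$

and $L\ge2\ell+5$ when $m_0$ is large enough.

Draw an expert uniformly from the family in Lemma 3, independently of $O$. Each strip is hidden with probability $e^{-\lambda(6\ell+5)}$. By (3) and (10), each hidden strip contributes at least $1/16$ to the expected ILE. Since $J\ge|S|/(4(2\ell+5)^2)$,

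$$\mathcal E(m)\ge\frac{e^{-\lambda(6\ell+5)}}{64(2\ell+5)^2}\ge\frac{c'\,m^{-3\lambda/(B-\log3)}}{\log^2m}\ge c\,m^{-5\lambda/B}.$$

The last step uses $3/(B-\log3)<5/B$ for $B\ge3$. Together with the bound $c/m$, this completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** Put $t=\lceil5000\lambda^{-1}\log|S|\rceil$ if $d=2$, and $t=\lceil\log|S|/\sqrt{\log\log|S|}\,\rceil$ if $d\ge3$. For large $L$ we have $L>4t+2$. By Lemma 2 and a union bound, every cell has depth at most $t$ with probability $1-o(1)$.

Take $m=\lceil\Lambda^t\log^2|S|\rceil$. Then $h\ge t$, and $n=m|S|$ has the stated size. By Chernoff's bound, $n(x)\ge m/8$ for all $x\in O$ with probability $1-o(1)$.

Hoeffding's inequality and a union bound then show that, with probability $1-o(1)$, all initial entries with $k\le2t+1$ have error $O(4^t\sqrt{\log|S|/m})$. Since $16(3\Delta/\eta)^4\le\Lambda$, Lemma 1 bounds every policy error by $O(1/\sqrt{\log|S|})$. By (2), the same order of bound holds for the reward errors.

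For the lower bound, apply Lemma 3 with $\ell=\lfloor\log|S|/(12\lambda)\rfloor$. There are $\Omega(|S|/\log^2|S|)$ strips, hidden independently with probability $\Omega(|S|^{-1/2})$ each. So some strip is hidden with probability $1-o(1)$.

If $m\le|S|^{B/(10\lambda)}$, then $16\Gamma m\rho^{2\ell-1}\le1/2$ for large $L$, because $(B-\log3)/6>B/10$. Under the uniform prior, any method therefore misidentifies the bit of the first hidden strip with probability at least $1/4$. A policy estimate with error below $1/4$ at the center of that strip would identify the bit. Averaging over the prior gives the required expert. ∎
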